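# Distributed Inexact Successive Convex Approximation ADMM: A Short Analysis via Majorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar, Rajawat, and Palomar proposed an asynchronous ADMM for non-convex consensus problems that uses convex surrogates and tolerates arbitrary gradient errors. Their main theorem states that one of the first $T$ iterates is $\mathcal O(E_T+1/T)$-stationary, where $E_T$ is the mean squared error. We give a short proof that does not use the augmented Lagrangian. Each primal-dual pair defines a quadratic majorizer of the local loss, and the proof compares the majorization gap before and after an update. The result covers every choice of parameters to which the original argument applies. The penalty threshold printed in the original statement is less demanding than that argument requires, and two examples show that it must be corrected.

## I. Introduction

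Many problems in learning and signal processing ask a network of processors to minimize a sum of non-convex losses. The processors work at different speeds, receive outdated messages, and often know their gradients only approximately. The distributed inexact successive convex approximation ADMM (DISC-ADMM) of [1] accommodates all of these effects in a single loop.

Its analysis in [1] follows the usual route for non-convex ADMM [2], [3]. The change in the augmented Lagrangian is split into three parts, and the dual increments are bounded by primal ones. A separate argument bounds the Lagrangian from below. Surrogates, delays, and errors enter each of these estimates.

In this paper we view DISC-ADMM as an inexact form of incremental majorization-minimization [4]. The potential is the objective plus one non-negative gap per node. The contributions are the following.

- We prove the rate of [1, Theorem 1] from two short lemmas. The potential is bounded below by construction, and the local subproblem is handled by a single monotonicity inequality.
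- The bound holds on every sample path. Its parameter range contains the range required by the proof in [1].
- We show that the theorem is false with the threshold printed in [1]. The coefficient of $L_h$ must be doubled, and the penalty must be related to the weight of the Bregman term.

Throughout, $\|\cdot\|$ is the Euclidean norm, and gradients are taken in the first argument. We call a function $L$-smooth when its gradient is $L$-Lipschitz. The normal cone of $\mathcal X$ at $z$ is $N_{\mathcal X}(z)$.

## II. Problem Formulation

The problem studied in [1] is
$$
\mathsf P=\inf_{\{x_k\},\,z\in\mathcal X}\Big\{h(z)+\sum_{k=1}^K g_k(x_k)\ :\ P_k(x_k-z)=0,\ \ 1\le k\le K\Big\}. \tag{1}
$$
Here $\mathcal X\subseteq\mathbb R^n$ is closed and convex, each $P_k$ is an orthogonal projection, and $g_k(x)=g_k(P_kx)$. The smallest eigenvalue $\lambda_p$ of $\sum_kP_k$ is positive, and necessarily $\lambda_p\le K$. Thus $\mathsf P$ is the infimum over $\mathcal X$ of $F:=h+\sum_kg_k$.

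**A1.** The value $\mathsf P$ is finite and each $g_k$ is $L_g$-smooth. Further, $h=h^s+h^c$, where $h^s$ is $L_h$-smooth and $h^c:\mathbb R^n\to\mathbb R$ is convex.

As in [1, Appendix D], a possibly random point $z$ is $\epsilon$-stationary if $\mathbb E\,\vartheta(z)\le\epsilon$, where
$$
\vartheta(z):=\min_{v\in\partial h^c(z)+N_{\mathcal X}(z)}\Big\|v+\nabla h^s(z)+\sum_k\nabla g_k(z)\Big\|^2. \tag{2}
$$
The proof also allows an extended-valued closed convex $h^c$ that is finite at the initial point. In that case, $v$ ranges over the subdifferential of the sum of $h^c$ and the indicator of $\mathcal X$.

## III. The DISC-ADMM Algorithm

### A. Surrogate functions

**A2.** For every $\bar z\in\mathcal X$, the surrogates $\tilde h^s(\cdot\,;\bar z)$ and $\tilde g_k(\cdot\,;\bar z)$ are convex, and are $L_h$-smooth and $L_g$-smooth, respectively. They satisfy $\tilde g_k(x;\bar z)=\tilde g_k(P_kx;\bar z)$ and
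$$
h^s(z)-h^s(\bar z)\le \tilde h^s(z;\bar z)-\tilde h^s(\bar z;\bar z)+\tfrac{L_h}{2}\|z-\bar z\|^2, \tag{P1}
$$
$$
\nabla\tilde h^s(\bar z;\bar z)=\nabla h^s(\bar z),\qquad \nabla\tilde g_k(\bar z;\bar z)=\nabla g_k(\bar z). \tag{P2}
$$

We write $\tilde h:=\tilde h^s+h^c$. The local updates also contain the Bregman divergence $d_\phi(u,v)=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle$.

**A3.** The function $\phi$ is convex and $L_\phi$-smooth.

The constant $L_\phi$ is used in [1] from its Lemma 2 onward. That work also uses the strong convexity modulus $\varphi\le L_\phi$ of $\phi$, which our proof does not need.

### B. General update rule

Fix $\rho,\eta>0$ and initial values $z^1\in\mathcal X$, $x_k^1$, and $y_k^1$. At each time $t\ge2$, the algorithm first computes
$$
z^t=\arg\min_{z\in\mathcal X}\ \tilde h(z;z^{t-1})+\sum_k\Big[\langle P_ky_k^{t-1},x_k^{t-1}-z\rangle+\tfrac\rho2\|P_k(x_k^{t-1}-z)\|^2\Big]. \tag{3}
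$$
The nodes in a set $\mathcal S_t$, which is denoted by $\mathcal S^x_{t-1}$ in [1], then compute
$$
\begin{aligned}
x_k^t\in\arg\min_x\ &\tilde g_k(x;z^{[t]_k},\xi^{[t]_k})+\langle P_ky_k^{t-1},x-z^t\rangle\\
&+\tfrac\rho2\|P_k(x-z^t)\|^2+\tfrac1\eta d_\phi(P_kx,P_kx_k^{t-1}),
\end{aligned} \tag{4}
$$
$$
y_k^t=y_k^{t-1}+\rho P_k(x_k^t-z^t). \tag{5}
$$
All other nodes keep their values. In (4), the index $[t]_k\in\{1,\dots,t\}$ marks a possibly outdated iterate, and $\tilde g_k(\cdot\,;\bar z,\xi)$ is a differentiable inexact version of the surrogate. The gradient error and its mean square are
$$
\begin{aligned}
e_k^t&:=\nabla\tilde g_k(x_k^t;z^{[t]_k},\xi^{[t]_k})-\nabla\tilde g_k(x_k^t;z^{[t]_k}),\\
E_T&:=\frac1T\,\mathbb E\sum_{t=2}^T\sum_{k\in\mathcal S_t}\|e_k^t\|^2.
\end{aligned} \tag{6}
$$
No assumption is made on the errors.

### C. Connections to existing works

We know of no proof other than that of [1] for this combination of surrogates, Bregman terms, delays, skipped updates, and errors. The closest analyses, and the ideas that we borrow, are as follows.

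- The augmented Lagrangian argument of [2] was adapted to asynchronous methods in [3], [5], [6]. Hong [3] mentions the variant in which only nodes with fresh gradients are updated, as in (4)–(5). He sets it aside, partly because its analysis is much more involved.
- Themelis and Patrinos [7] simplified the theory of exact synchronous ADMM by means of the Douglas-Rachford envelope. Randomized, inexact, and asynchronous Douglas-Rachford methods are treated in [8]. These methods use proximal maps of the losses themselves rather than of delayed surrogates.
- Tracking the gap between a majorizer and the loss is central to Mairal's analysis of majorization-minimization and its incremental form, MISO [4]. The left inequality in (10) below is used in [4, Proposition 2.5]. An envelope analysis of non-convex MISO appears in [9]. For one node and no constraints, the minimum of our potential over $z$ is the difference of Moreau envelopes studied in [10].
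- The counting inequality (12) is standard for bounded delays [11]. Closing a loop of inequalities between norms of whole sequences is the small-gain technique, used for distributed optimization in [12].

The new step is Lemma 2, which shows that ADMM updates control these gaps well enough for a majorization argument to succeed. No result of the works above is used without proof.

## IV. Asynchrony in Distributed Topologies

### A. Bounded delays

For a given node $k$ and time $t\ge2$, let $t'$ be the latest time before $t$ at which node $k$ was updated. Set $t'=1$ if there is no such time.

**A4.** It holds that $t-[t]_k\le\tau_1$ for $k\in\mathcal S_t$, and $t-t'\le\tau_2+1$ for every $k$. We set $\tau:=\tau_1+\tau_2+1$.

These are parts (a) and (c) of [1, A5]. Part (b), which forbids the reuse of gradients, is not needed.

### B. Decentralized updates

The fusion-centric implementation of [1] has $P_k=I$. In its decentralized implementation, the matrices $P_k$ are diagonal, and $h^s$, $h^c$, $\tilde h^s$, and $\mathcal X$ split over the coordinates. Both are instances of (3)–(5).

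The decentralized implementation may additionally apply (3) only to the coordinates in a set $\mathcal S_t^z$, leaving the others unchanged. This option lies outside the statement of [1, Theorem 1], and we treat it in Corollary 1.

## V. Convergence Analysis

### A. Preliminaries

*1) Optimality condition for (4):* The iterates $z^t$ depend on $x_k$ and $y_k$ only through $P_kx_k$ and $P_ky_k$. From now on, $x_k^t$ and $y_k^t$ denote these projections, so they lie in the range $V_k$ of $P_k$. The gradients of $g_k$ and $\tilde g_k(\cdot\,;\bar z)$ also lie in $V_k$, and they depend only on the projection of their argument. By (5), the optimality condition for (4) reads
$$
-y_k^t=\nabla\tilde g_k(x_k^t;z^{[t]_k})+\tfrac1\eta P_k\big(\nabla\phi(x_k^t)-\nabla\phi(x_k^{t-1})\big)+e_k^t. \tag{7}
$$

*2) Majorizers and gaps:* Suppose that $\rho>L_g$. Define
$$
q_k^t(z):=\tfrac\rho2\|P_kz-x_k^t\|^2-\langle y_k^t,z\rangle+\kappa_k^t,\qquad \psi_k^t:=q_k^t-g_k. \tag{8}
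$$
The gap $\psi_k^t$ depends only on $P_kz$. On $V_k$ it is $(\rho-L_g)$-strongly convex and $(\rho+L_g)$-smooth. We can therefore choose the constant $\kappa_k^t$ so that $\min\psi_k^t=0$.

With this choice, $q_k^t$ majorizes $g_k$, and (3) minimizes $\tilde h(\cdot\,;z^{t-1})+\sum_kq_k^{t-1}$ over $\mathcal X$. Moreover,
$$
\nabla\psi_k^t(z)=\rho(P_kz-x_k^t)-y_k^t-\nabla g_k(z), \tag{9}
$$
$$
\frac{\|\nabla\psi_k^t(z)\|^2}{2(\rho+L_g)}\le\psi_k^t(z)\le\frac{\|\nabla\psi_k^t(z)\|^2}{2(\rho-L_g)}. \tag{10}
$$
To obtain (10), note that for $u\in V_k$, the value $\psi_k^t(z+u)$ lies between the two quadratics $\psi_k^t(z)+\langle\nabla\psi_k^t(z),u\rangle+\frac{\rho\mp L_g}{2}\|u\|^2$. Then minimize all three over $u$.

The potential is
$$
\Phi_t:=F(z^t)+\sum_k\psi_k^t(z^t),
$$
and it satisfies $\Phi_t\ge\mathsf P$ by construction.

*3) Compact notation:* The slopes of the gap just before and just after the local updates at time $t$ are
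$$
a_k^t:=\nabla\psi_k^{t-1}(z^t),\qquad r_k^t:=\nabla\psi_k^t(z^t). \tag{11}
$$
Fix $T\ge2$. For any family of vectors $u=(u_k^t)$, let
$$
\|u\|_T^2:=\sum_{t=2}^T\sum_{k\in\mathcal S_t}\|u_k^t\|^2,\qquad\text{and let}\qquad D^2:=\sum_{t=2}^T\sum_{k=1}^K\|P_k(z^t-z^{t-1})\|^2.
$$

*4) A delay inequality:* If $\max\{1,t-d\}\le j(k,t)\le t$ for all $k$ and $t$, then
$$
\sum_{t=2}^T\sum_{k=1}^K\|P_k(z^t-z^{j(k,t)})\|^2\le d^2D^2. \tag{12}
$$
This follows from the Cauchy-Schwarz inequality, since each difference is a sum of at most $d$ increments and each increment occurs for at most $d$ values of $t$.

### B. Main result and proofs

Set $\mu:=\rho-L_h/\lambda_p$, $\alpha:=L_g/\rho$, and $\beta:=L_\phi/(\eta\rho)$.

**Theorem 1.** *Let A1–A4 hold, and suppose that*
$$
\mu>0,\qquad \frac{36L_g^2\tau^2}{\rho\mu}+9\beta^2(1+\alpha)<(1-\alpha)^3. \tag{13}
$$
*Then there is a constant $C$, depending only on the problem, the initial values, and $\rho,\eta,L_\phi,\tau$, such that every run of (3)–(5) satisfies*
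$$
\sum_{t=2}^T\vartheta(z^t)\le C\big(1+\|e\|_T^2\big)\qquad\text{for all }T\ge2. \tag{14}
$$
*Consequently, there is an index $2\le\ell\le T$ with $\mathbb E\,\vartheta(z^\ell)\le 2C(E_T+1/T)$.*

Condition (13) holds, for instance, whenever
$$
\rho>\max\Big\{18L_g,\ \frac{L_h}{\lambda_p}+7L_g\tau,\ \frac{10L_\phi}{\eta}\Big\}, \tag{15}
$$
because $\frac{36}{49}+\frac{9}{100}\cdot\frac{19}{18}<0.83<(\frac{17}{18})^3$. Section V-C compares it with the conditions in [1].

The proof rests on two lemmas, both stated under the hypotheses of the theorem. The first records that a local update removes the old gap from the potential and adds the new one.

**Lemma 1.** *It holds that*
$$
\mu D^2+\frac{\|a\|_T^2}{\rho+L_g}\le 2(\Phi_1-\mathsf P)+\frac{\|r\|_T^2}{\rho-L_g}.
$$

The second bounds the new slopes by the quantities on the left of this inequality.

**Lemma 2.** *With $\sigma^2:=\sum_k\|y_k^1+\nabla g_k(z^1)\|^2$, it holds that*
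$$
\|r\|_T\le\frac{3}{1-\alpha}\big(2L_g\tau D+\beta\|a\|_T+\|e\|_T+\sigma\big).
$$

Condition (13) says that the loop formed by these two inequalities has gain less than one. The lemmas and the theorem are proved in Appendices A, B, and C, which together form the entire argument.

The same proof handles skipped coordinates. In the decentralized setting, (2) splits as $\vartheta=\sum_j\vartheta_j$, with one term per coordinate.

**Corollary 1.** *Under the hypotheses of Theorem 1, consider the decentralized variant that updates only the coordinates in $\mathcal S_t^z$.*

1. *If coordinate $j$ is updated at least $f_jT$ times for a constant $f_j>0$, then the average of $\vartheta_j(z^t)$ over these times has expectation $\mathcal O(E_T+1/T)$.*
2. *If every coordinate is updated at least once in any $\tau_3$ consecutive iterations, and $T\ge2\tau_3$, then some $z^\ell$ with $\ell\le T$ is $\mathcal O(E_T+1/T)$-stationary.*

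Appendix D proves the corollary. It also shows that update counts up to time $T$ do not suffice for the second conclusion.

### C. The range of the penalty parameter

The proof in [1, Appendix D] uses $\rho>18L_g$. It also needs the following two coefficients from [1, Lemma 3] to be positive:
$$
C_x=\frac\rho4+\frac\varphi\eta-\frac{9L_g}{2}-20\upsilon\Big(\frac{2L_\phi^2}{\eta^2}+L_g^2\Big),\qquad
C_z=\frac{\lambda_p\rho-L_h-KL_g\tau}{2}-20K\upsilon L_g^2\tau^2,
$$
where $\upsilon=(1+4.5\alpha)/\rho$.

**These requirements imply (13).** Since $\varphi\le L_\phi$, the inequality $C_x>0$ gives $\frac14+\beta>40\beta^2$, and hence $\beta<\frac1{10}$. Since $\lambda_p\le K$, the inequality $C_z>0$ gives $\mu>40\upsilon L_g^2\tau^2$. For $\alpha\le\frac1{18}$ we have $(1+4.5\alpha)^{-1}\le1-3.6\alpha$. The left side of the second inequality in (13) is therefore at most
$$
0.9(1-3.6\alpha)+0.09(1+\alpha)<1-3\alpha\le(1-\alpha)^3.
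$$

The statement of [1, Theorem 1] asks only for
$$
\rho>\max\Big\{18L_g,\ \frac{L_h+KL_g\tau}{2\lambda_p}\Big\},\qquad \eta>\varphi. \tag{16}
$$
This threshold is obtained there after discarding terms of order $1/\rho$. It does not make $C_x$ and $C_z$ positive, and the conclusion can fail under it even when $E_T=0$.

**Example 1.** Let $n=1$, $K=2$, $P_k=1$, $\mathcal X=\mathbb R$, and $g_k=\tilde g_k=0$. Let $h=h^s=z^2$, with its linear surrogate. Then $L_h=\lambda_p=2$, so (16) admits $\rho=1$.

Start from $x_k^1=(-1)^k$, $y_k^1=0$, and $z^1=-1$. At time $t$, update the node with $k\equiv t\pmod 2$. As long as the nodes hold their initial values, (3) gives $z^t=-z^{t-1}=(-1)^t$. The active node then already has $x_k=z^t$, so (4)–(5) leave it unchanged, for any $\phi$ and $\eta$. Hence $\vartheta(z^t)=4$ for all $t$. Since $\mu=0$ here, the requirement $\rho>L_h/\lambda_p$ cannot be relaxed.

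**Example 2.** Let $\phi=\frac12\|\cdot\|^2$ and $\eta=2$. There are convex instances with $K=3$ and $L_g=L_h=0$ for which $\rho$ is small and $\vartheta(z^t)$ is positive and grows geometrically. They are constructed in Appendix E. The threshold in (16) is zero for these instances. Thus no constant multiple of it is sufficient, and some restriction on $\beta$ is necessary.

## VI. Conclusion

The primal-dual state of DISC-ADMM encodes a quadratic majorizer of each loss. Comparing the majorization gaps before and after each update yields the $\mathcal O(E_T+1/T)$ rate along every sample path, for all parameters covered by the original argument. The requirement $\rho>L_h/\lambda_p$ is sharp. We do not claim that the other constants in (13) are optimal.

## Appendix A: Proof of Lemma 1

Let $\delta_t^2:=\sum_k\|P_k(z^t-z^{t-1})\|^2$. The objective of (3) remains convex after $\frac\rho2\sum_k\|P_kz\|^2$ is subtracted. Its value at the minimizer $z^t$ is therefore at least $\frac\rho2\delta_t^2$ below its value at $z^{t-1}$. Combining this with (P1) and $\|z^t-z^{t-1}\|^2\le\delta_t^2/\lambda_p$ gives
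$$
h(z^t)+\sum_kq_k^{t-1}(z^t)+\frac\mu2\delta_t^2\le h(z^{t-1})+\sum_kq_k^{t-1}(z^{t-1})=\Phi_{t-1}.
$$
Since $\psi_k^t=\psi_k^{t-1}$ for $k\notin\mathcal S_t$, this is the same as
$$
\Phi_t+\frac\mu2\delta_t^2+\sum_{k\in\mathcal S_t}\psi_k^{t-1}(z^t)\le\Phi_{t-1}+\sum_{k\in\mathcal S_t}\psi_k^t(z^t).
$$
Apply the lower bound in (10) on the left and the upper bound on the right. Summing over $2\le t\le T$ and using $\Phi_T\ge\mathsf P$ proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Define
$$
c_k^t:=y_k^{t-1}+\nabla g_k(z^t),\qquad s_k^t:=y_k^t+\nabla g_k(z^t).
$$
Fix $t$ and $k\in\mathcal S_t$, and write $\bar z:=z^{[t]_k}$ and $\hat x:=P_kz^t-c_k^t/\rho\in V_k$. By (5), we have $s_k^t-c_k^t=\rho(x_k^t-P_kz^t)$. Together with (9), this yields
$$
a_k^t=\rho(\hat x-x_k^{t-1}),\qquad s_k^t=\rho(x_k^t-\hat x),\qquad r_k^t=c_k^t-2s_k^t. \tag{17}
$$

Since $\tilde g_k(\cdot\,;\bar z)$ and $\phi$ are convex, the map
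$$
M(x):=\nabla\tilde g_k(x;\bar z)-\nabla g_k(z^t)+\tfrac1\eta P_k\big(\nabla\phi(x)-\nabla\phi(x_k^{t-1})\big)+e_k^t
$$
is monotone on $V_k$. Condition (7) says that $M(x_k^t)=-s_k^t$. Hence, by (17),
$$
0\le\rho\,\langle M(x_k^t)-M(\hat x),\,x_k^t-\hat x\rangle=-\|s_k^t\|^2-\langle M(\hat x),s_k^t\rangle,
$$
so $\|s_k^t\|\le\|M(\hat x)\|$. Add and subtract $\nabla\tilde g_k(\bar z;\bar z)=\nabla g_k(\bar z)$ in $M(\hat x)$, and use smoothness and (17), to obtain
$$
\begin{aligned}
\|s_k^t\|&\le L_g\|\hat x-P_k\bar z\|+L_g\|P_k(z^t-\bar z)\|+\tfrac{L_\phi}{\eta}\|\hat x-x_k^{t-1}\|+\|e_k^t\|\\
&\le\alpha\|c_k^t\|+2L_g\|P_k(z^t-\bar z)\|+\beta\|a_k^t\|+\|e_k^t\|.
\end{aligned} \tag{18}
$$
Next, $y_k^{t-1}=y_k^{t'}$, so
$$
\|c_k^t\|\le\|s_k^{t'}\|+L_g\|P_k(z^t-z^{t'})\|. \tag{19}
$$

As $t$ runs over the update times of node $k$, the times $t'$ are distinct, and each is either $1$ or an update time. The triangle inequality for $\|\cdot\|_T$ and (12) therefore turn (18)–(19) into
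$$
\begin{aligned}
\|s\|_T&\le\alpha\|c\|_T+2L_g\tau_1D+\beta\|a\|_T+\|e\|_T,\\
\|c\|_T&\le\|s\|_T+\sigma+L_g(\tau_2+1)D.
\end{aligned}
$$
Let $N:=2L_g\tau D+\beta\|a\|_T+\|e\|_T+\sigma$. Both $\|s\|_T$ and $\|c\|_T$ are at most $\alpha\|c\|_T+N$, and so both are at most $N/(1-\alpha)$. The lemma follows from $r=c-2s$. ∎

## Appendix C: Proof of Theorem 1

Let $W^2:=\mu D^2+\|a\|_T^2/(\rho+L_g)$. By the Cauchy-Schwarz inequality,
$$
2L_g\tau D+\beta\|a\|_T\le\Big(\frac{4L_g^2\tau^2}{\mu}+\beta^2(\rho+L_g)\Big)^{1/2}W.
$$
Lemmas 1 and 2 then give
$$
W\le\sqrt{2(\Phi_1-\mathsf P)}+\frac{\|r\|_T}{\sqrt{\rho-L_g}}\le\gamma W+\mathcal O(1+\|e\|_T),
$$
where, by (13),
$$
\gamma^2=\frac{1}{(1-\alpha)^3}\Big(\frac{36L_g^2\tau^2}{\rho\mu}+9\beta^2(1+\alpha)\Big)<1.
$$
Thus $W$ is $\mathcal O(1+\|e\|_T)$. The same holds for $D$ and, by Lemma 2, for $\|r\|_T$.

Since $\nabla q_k^{t-1}(z^t)=\nabla g_k(z^t)+a_k^t$, optimality in (3) provides a vector $v\in\partial h^c(z^t)+N_{\mathcal X}(z^t)$ such that
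$$
v+\nabla h^s(z^t)+\sum_k\nabla g_k(z^t)=\nabla h^s(z^t)-\nabla\tilde h^s(z^t;z^{t-1})-\sum_ka_k^t.
$$
Call the right side $w^t$, so that $\vartheta(z^t)\le\|w^t\|^2$. From (P2), smoothness, and $\psi_k^{t-1}=\psi_k^{t'}$, we get
$$
\|w^t\|\le2L_h\|z^t-z^{t-1}\|+\sum_k\Big(\|r_k^{t'}\|+(\rho+L_g)\|P_k(z^t-z^{t'})\|\Big).
$$
For each node, a given value of $t'$ occurs for at most $\tau_2+1$ values of $t$. Squaring, summing, and using (12), we conclude that
$$
\sum_{t=2}^T\|w^t\|^2=\mathcal O\Big(D^2+\|r\|_T^2+\sum_k\|r_k^1\|^2\Big)=\mathcal O\big(1+\|e\|_T^2\big). \tag{20}
$$
This proves (14). The last claim follows by taking expectations and dividing by $T-1\ge T/2$. ∎

## Appendix D: Proof of Corollary 1

Appendix A uses only that $z^t$ minimizes the objective of (3) over a convex subset of $\mathcal X$ containing $z^{t-1}$. Appendix B does not use (3). The estimate (20) therefore still holds. Optimality in the updated coordinates gives $\vartheta_j(z^t)\le|w_j^t|^2$ for $j\in\mathcal S_t^z$, which proves the first claim.

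For the second claim, let $t>\tau_3$, and let $i\in(t-\tau_3,t]$ be the latest update time of coordinate $j$. Since $z_j^t=z_j^i$,
$$
\vartheta_j(z^t)^{1/2}\le|w_j^i|+KL_g\|z^t-z^i\|.
$$
Each $i$ occurs for at most $\tau_3$ values of $t$. Hence (12) and (20) give $\sum_{\tau_3<t\le T}\vartheta(z^t)=\mathcal O(1+\|e\|_T^2)$, and the claim follows by averaging. ∎

To see that update counts do not suffice, take $n=K=2$, $P_k=I$, $\mathcal X=\mathbb R^2$, $h=0$, and $g_k(z)=\frac12(z_1-z_2)^2+\frac12z_2^2$. Use exact, undelayed linear surrogates, and start from $z^1=x_k^1=(1,1)$ and $y_k^1=(0,-1)$. Update only the coordinate $z_1$ in the first half of the run, and only $z_2$ in the second half. Nothing moves during the first half, so $z_1^t=1$ throughout. On this line, $\vartheta=\|\nabla F\|^2\ge4/5$.

## Appendix E: Construction for Example 2

Identify $\mathcal X=\mathbb R^2$ with $\mathbb C$. Let $K=3$, $P_k=I$, and $h^c(z)=\frac{\varepsilon\rho}{2}|z|^2$ with $\varepsilon>0$. Let $g_k$, $h^s$, and their surrogates be zero. The nodes are updated cyclically, one at a time. Here $\beta=1/(2\rho)$.

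Given $\zeta\ne0$, set $d:=1-\zeta^3$. Consider the trajectory in which the node $k$ updated at time $t$ satisfies
$$
x_k^t=\zeta^{-t},\qquad y_k^t=-\rho\beta d\,\zeta^{-t},\qquad z^t=(1+\beta d^2)\zeta^{-t}.
$$
The same formulas at $t=-1,0,1$ supply the initial values. Conditions (5) and (7) hold by substitution, and (7) implies (4) by convexity. The update (3) holds if
$$
(3+\varepsilon)(1+\beta d^2)=(\zeta+\zeta^2+\zeta^3)(1-\beta d). \tag{21}
$$

For $\varepsilon=0$, division by $1-\zeta$ reduces (21) to
$$
3+2\zeta+\zeta^2+\beta(1+\zeta+\zeta^2)^2(3-2\zeta)=0.
$$
Put $\omega=e^{2\pi i/3}$ and $\zeta=\omega(1+u/\sqrt\beta)$. As $\beta\to\infty$, the left side converges locally uniformly in $u$ to $2+\omega-3\omega^2(3-2\omega)u^2$. The two zeros of this limit satisfy $u^2=(\omega-7)/57\notin\mathbb R$, so one of them has negative real part.

An isolated zero of a locally uniform limit of holomorphic functions is a limit of their zeros (Hurwitz's theorem). Hence, for large $\beta$, there is a root with $0<|\zeta|<1$. Such a root persists in (21) for small $\varepsilon>0$. Finally, $\operatorname{Re}d>0$, so $1+\beta d^2\ne0$. Therefore $\vartheta(z^t)=\varepsilon^2\rho^2|z^t|^2$ is positive and grows geometrically. ∎
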